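\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\title{Regularized matching pursuit in one pass:\\ short proofs for its convergence and its transition phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moucer, Taylor and Bach showed that minimizing a smoothness upper bound in the $\ell_1$-norm yields a boosting method for $\ell_1$-penalized problems, with dimension-free linear and sublinear rates. We give a short proof of this result, with the same constants. The step is a fractional knapsack problem with a quadratic cost, and a single clipping formula replaces the minimax exchange and the five cases of the original derivation. We also shorten the proof of their estimates for least squares with random data. One of these estimates, an upper bound in the overparametrized regime, turns out to be false. We refute it and prove two corrected versions.
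\end{abstract}

\section{Introduction}

Sparse linear models are commonly fitted by solving
\begin{equation}\label{eq:problem}
\min_{\alpha\in\R^d}\ \{G(\alpha)\triangleq F(\alpha)+H(\alpha)\},\qquad H(\alpha)=\lambda\|\alpha\|_1,
\end{equation}
where $F$ is smooth and convex and $\lambda\geqslant0$. The LASSO is the case $F(\alpha)=\frac1{2n}\|P\alpha-y\|_2^2$, with data $P\in\R^{n\times d}$ and labels $y\in\R^n$. Every norm for which $F$ is $L$-smooth gives a method for this problem:
\begin{equation}\label{eq:step}
\alpha_{k+1}\in\argmin_{\alpha\in\R^d}\Big\{M_k(\alpha)\triangleq F(\alpha_k)+\langle\nabla F(\alpha_k),\alpha-\alpha_k\rangle+\frac L2\|\alpha-\alpha_k\|^2+H(\alpha)\Big\}.
\end{equation}

The main result of \citet[Sections 3.1 and 3.2]{MTB} concerns the $\ell_1$-norm, for which they call \eqref{eq:step} \emph{regularized matching pursuit} (RMP). It has two parts. First, RMP is a boosting method: although $\|\cdot\|_1^2$ is not separable, the step has a closed form that involves only the active atoms and one atom returned by a linear minimization oracle (LMO). Second, the optimality gap contracts by $1-\mu/L$ at each step if $F$ is $\mu$-strongly convex, and it is always at most $2L\mathcal R^2/(k+1)$ after $k\geqslant1$ steps, where $\mathcal R$ is the radius of the initial sublevel set. The same authors estimate $\mu$ and $L$ for least squares with random data (their Proposition 9 and Corollary 10). This gives a transition between the underparametrized regime $n\gg d$ and the overparametrized regime $d\gg n$.

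The idea of the present work is to count distance. A step moves some coordinates towards zero and some away from zero. Motion towards zero has a constant gain per unit of distance, but is limited by the size of the coordinate. Motion away from zero is unlimited, and is best spent on the LMO atom. The squared norm only charges for the total distance, so the moves should be taken in order of decreasing gain. This gives the closed form (Theorem~\ref{thm:step}), and one inequality then gives both rates (Theorem~\ref{thm:rates}). These two theorems are the main result at full strength. Their proofs, in Section~\ref{sec:penalized}, use only convexity and the triangle inequality, and can be read on their own.

Section~\ref{sec:regression} derives the random estimates from the concentration of a Euclidean norm. There we cannot prove everything that was stated, because the claimed upper bound on the \L ojasiewicz parameter fails for Gaussian data (Proposition~\ref{prop:counter}). We show that it holds for the semidefinite relaxation of this parameter, and for the parameter itself up to a factor $2\log(2d)$.

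\subsection{Prior works}

\noindent\textbf{Steps in the $\ell_1$-geometry.}
For $\lambda=0$, the step \eqref{eq:step} is coordinate descent with the Gauss-Southwell (GS) rule \citep{Nutini2015}. For $\lambda>0$, \citet{Song2017} solved it by writing $\|\cdot\|_1^2$ as a minimum over the simplex, classifying the resulting derivatives into four types, and analyzing the KKT system, in a chain of five lemmas. Their solution already sorts the coordinates, cancels the first few and modifies one more. \citet{MTB} dualize the square, exchange a minimum and a maximum, and recover the step from the dual solution in five cases. We reach the same thresholds without a dual problem.\footnote{Statements and numbering refer to the arXiv version of March 2024. We have not compared it with the journal text.} \citet{ElHalabi2017} study \eqref{eq:step} for general norms and also give a greedy algorithm for a special case; that report was not available to us for a comparison of proofs. Related sorting procedures for constrained problems are due to \citet{Garber2016} and \citet{Ramesh2023}. The greedy rule for the fractional knapsack problem is that of \citet{Dantzig1957}. Our contribution is the direct reduction of the step to such a problem, and the resulting formula.

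\smallskip
\noindent\textbf{Convergence guarantees.}
Comparing $\alpha_{k+1}$ with a point between $\alpha_k$ and a minimizer is a classical device \citep{Nesterov2013,Richtarik2014}, recently used in general norms by \citet{Richtarik2026}. \citet{MTB} optimize over this point and solve a nonlinear recursion with two branches, and they quote the linear rate from \citet{Nutini2018}. We prescribe the point instead, with the weight $2/(k+2)$ of the Frank-Wolfe analysis \citep{Jaggi2013}. We claim no novelty for this technique.

\smallskip
\noindent\textbf{Random data.}
The net argument in Section~\ref{sec:regression} is standard \citep[Chapter 4]{Vershynin2018}. Up to scaling, the \L ojasiewicz parameter is the squared inradius of the symmetric convex hull of the columns of $P$. Its logarithmic growth for random columns is known in convex geometry \citep{Gluskin1989,Klartag2009}. Our counterexample uses the facet-counting argument of that literature \citep{Dyer1992,Alonso2008}.

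\subsection{Assumptions}\label{sec:assumptions}

\noindent\textbf{Convex optimization framework.}
We assume that $F$ is differentiable and that $G$ attains its minimum $G_\star$. For the norm under consideration, there are $L>0$ and $\mu\in[0,L]$ such that, for all $\alpha,\beta\in\R^d$,
\begin{equation}\label{eq:regularity}
\frac\mu2\|\beta\|^2\leqslant F(\alpha+\beta)-F(\alpha)-\langle\nabla F(\alpha),\beta\rangle\leqslant\frac L2\|\beta\|^2 .
\end{equation}
The case $\mu=0$ covers all smooth convex functions. We write $\alpha^{(i)}$ for the coordinates of $\alpha$, $(e_i)$ for the canonical basis, and $x_+=\max(x,0)$.

\smallskip
\noindent\textbf{Random matrices.}
When $P$ is random, its entries are independent and centered, with variance $\sigma^2$ and $\|P_{ij}/\sigma\|_{\psi_2}\leqslant K$, where $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\leqslant2\}$. We use two textbook facts about independent centered variables $X_1,\dots,X_m$ with unit variance and $\|X_i\|_{\psi_2}\leqslant K$ \citep[Proposition 2.6.1 and Theorem 3.1.1]{Vershynin2018}. For an absolute constant $c$, every unit vector $x$ and every $s\geqslant0$,
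\begin{equation}\label{eq:tools}
\|\langle x,X\rangle\|_{\psi_2}\leqslant cK
\qquad\text{and}\qquad
\Prob\big(\big|\|X\|_2-\sqrt m\big|>cK^2s\big)\leqslant2e^{-s^2}.
\end{equation}

\section{The transition phase for least squares}\label{sec:regression}

In this section $\lambda=0$ and $F(\alpha)=\frac1{2n}\|P\alpha-y\|_2^2$, where $P$ has columns $p_1,\dots,p_d$. In the $\ell_1$-geometry, the smoothness and strong convexity parameters, and the \L ojasiewicz parameter of the overparametrized regime, are
\[
L_1=\frac1n\max_j\|p_j\|_2^2,\qquad
\mu_1=\frac1n\min_{\|\beta\|_1=1}\|P\beta\|_2^2,\qquad
\mu_{1,L}=\frac1n\min_{\|v\|_2=1}\|P^\top v\|_\infty^2 .
\]
A GS step decreases $F$ by at least $\|\nabla F\|_\infty^2/(2L_1)$. Moreover $\|\nabla F\|_\infty^2\geqslant2\max(\mu_1,\mu_{1,L})(F-F_\star)$, by strong convexity and by the formula $\nabla F(\alpha)=\frac1nP^\top(P\alpha-y)$. The gap therefore contracts by $1-\max(\mu_1,\mu_{1,L})/L_1$ at each step \citep[see also][]{Karimi2016}. We estimate this factor, together with the semidefinite relaxation
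\[
\tilde\mu_{1,L}=\frac1n\ \min_{M\succcurlyeq0,\ \Tr M=1}\ \max_j\ p_j^\top Mp_j .
\]
Taking $M=vv^\top$ shows that $\tilde\mu_{1,L}\leqslant\mu_{1,L}$.

\subsection{Deterministic estimates}

\begin{lemma}\label{lem:det}
For every $P\in\R^{n\times d}$,
\begin{gather*}
\frac{\lambda_{\min}(P^\top P)}n\leqslant d\mu_1\leqslant\frac{\|P\|_F^2}{nd}\leqslant L_1,\\
\frac{\lambda_{\min}(PP^\top)}d\leqslant n\tilde\mu_{1,L}\leqslant L_1,
\qquad n\mu_{1,L}\leqslant2\log(2d)\,L_1 .
\end{gather*}
\end{lemma}

\begin{proof}
If $\|\beta\|_1=1$, then $\|\beta\|_2^2\geqslant1/d$. If $\beta$ is uniform on $\{\pm1/d\}^d$, then $\E\|P\beta\|_2^2=\|P\|_F^2/d^2$. With $\|P\|_F^2\leqslant ndL_1$, this gives the first line.

Next, $\max_jp_j^\top Mp_j\geqslant\Tr(MPP^\top)/d\geqslant\lambda_{\min}(PP^\top)/d$, while $M=I/n$ gives the value $L_1$.

Finally, let $v$ be uniform on $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality and a union bound, $\Prob(\|P^\top v\|_\infty^2>sL_1)\leqslant2de^{-s/2}$, which is less than one for every $s>2\log(2d)$.
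\end{proof}

The lower bounds and the test matrix $I/n$ appear in \citet[Appendix C.2]{MTB}. They bound $\mu_1$ from above with the single vector $(1/d,\dots,1/d)$. Averaging over signs brings in all $nd$ entries of $P$ separately, which yields the deviation $t/\sqrt{nd}$ below.

\subsection{High probability bounds}

\begin{proposition}\label{prop:random}
Let $P$ be random as in Section~\ref{sec:assumptions}. There is an absolute constant $C$ such that, for all $n,d\geqslant1$ and $t\geqslant0$, each of the following holds with probability at least $1-2e^{-t^2}$:
\begin{gather}
\Big|\frac{\sqrt{L_1}}\sigma-1\Big|\leqslant CK^2\frac{\sqrt{\log d}+t}{\sqrt n},\label{eq:L}\\
1-CK^2\frac{\sqrt d+t}{\sqrt n}\leqslant\frac{\sqrt{d\mu_1}}\sigma\leqslant1+CK^2\frac t{\sqrt{nd}},\label{eq:mu}\\
1-CK^2\frac{\sqrt n+t}{\sqrt d}\leqslant\frac{\sqrt{n\tilde\mu_{1,L}}}\sigma\leqslant1+CK^2\frac{\sqrt{\log d}+t}{\sqrt n}.\label{eq:muL}
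\end{gather}
In particular, the lower bound in \eqref{eq:muL} holds for $\mu_{1,L}$.
\end{proposition}

\begin{proof}
By scaling, let $\sigma=1$. Let $X\in\R^m$ be one of $Px$, $P^\top v$ (for fixed unit vectors $x,v$), or the list of all entries of $P$. By \eqref{eq:tools}, with $\kappa$ an absolute multiple of $K^2$,
\begin{equation}\label{eq:norm}
\Prob\Big(\Big|\frac{\|X\|_2}{\sqrt m}-1\Big|>\frac{\kappa s}{\sqrt m}\Big)\leqslant2e^{-s^2}.
\end{equation}
We apply \eqref{eq:norm} three times, each with total failure probability at most $2e^{-t^2}$, and use Lemma~\ref{lem:det}.
\begin{itemize}
\item The $d$ columns, with $s=\sqrt{\log d}+t$, give \eqref{eq:L} and the upper bound in \eqref{eq:muL}.
\item The list of all entries, with $s=t$, gives the upper bound in \eqref{eq:mu}.
\item Take a $\frac14$-net $\mathcal N$ of the unit sphere of $\R^d$ with at most $9^d$ points. Let $s=\frac32\sqrt d+t$ and $\epsilon=\kappa s/\sqrt n$. Since $\log9<9/4$, the vectors $Px$ give $|x^\top Sx|\leqslant2\epsilon+\epsilon^2$ for all $x\in\mathcal N$, where $S=P^\top P/n-I$. Approximating an extremal eigenvector by a point of $\mathcal N$, we get $\|S\|_{\rm op}\leqslant2\epsilon+\epsilon^2+\frac12\|S\|_{\rm op}$. If $\epsilon\leqslant\frac15$, then $\|S\|_{\rm op}\leqslant5\epsilon$, and so $\sqrt{\lambda_{\min}(P^\top P)/n}\geqslant1-5\epsilon$. The last inequality is trivial if $\epsilon>\frac15$. This gives the lower bound in \eqref{eq:mu}, and the same argument for $P^\top$ gives the one in \eqref{eq:muL}.
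\end{itemize}
To have both sides of \eqref{eq:mu} or \eqref{eq:muL} at once, replace $t$ by $\sqrt2\,t$ and use $\min(1,4e^{-2t^2})\leqslant2e^{-t^2}$.
\end{proof}

Appendix~\ref{app:comparison} compares this statement with Proposition 9 of \citet{MTB}. The estimates for the convergence factor follow by division, with the convention $0/0=0$.

\begin{corollary}\label{cor:transition}
For all $t\geqslant0$, each of the following holds with probability at least $1-4e^{-t^2}$:
\begin{gather*}
1-4CK^2\frac{\sqrt d+t}{\sqrt n}\leqslant\frac{d\mu_1}{L_1}\leqslant1,\\
1-2CK^2\Big(\frac{\sqrt n+t}{\sqrt d}+\frac{\sqrt{\log d}+t}{\sqrt n}\Big)\leqslant\frac{n\mu_{1,L}}{L_1}\leqslant2\log(2d).
\end{gather*}
\end{corollary}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:det}. The lower bounds follow from Proposition~\ref{prop:random}, since $(1-a)_+^2/(1+b)^2\geqslant1-2a-2b$ for $a,b\geqslant0$.
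\end{proof}

Thus, with subgaussian tails, $1-\mu_1/L_1=1-\frac1d+O(n^{-1/2})$ and, for $0<\log d\leqslant n$,
\[
1-\frac{\mu_{1,L}}{L_1}=1-\frac1n+O\Big(\frac1{\sqrt d}\Big)+O\Big(\sqrt{\frac{\log d}n}\Big).
\]
This is Corollary 10 of \citet{MTB}. The last error term is larger than $1/n$, so the expansion does not say that $n\mu_{1,L}/L_1$ is close to one. In fact it need not be.

\begin{proposition}\label{prop:counter}
If $P$ has independent standard Gaussian entries, then $\Prob\big(n\mu_{1,L}>\log(d/n)\big)\to1$ as $d/n\to\infty$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

With $d=n^2$ and $t=2$, the last upper bound in Proposition 9 of \citet{MTB} would give $n\mu_{1,L}\leqslant9+o(1)$ with probability at least $1-2e^{-4}$. It is therefore false. Their argument exchanges a maximum with a minimum over the sphere, which replaces $\mu_{1,L}$ by $\tilde\mu_{1,L}$. The convergence guarantee is unaffected, because it only needs the lower bound.

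\section{Penalized linear models}\label{sec:penalized}

We return to Problem~\eqref{eq:problem}, with any $\lambda\geqslant0$ and no randomness. We first compute the step, and then bound the optimality gap.

\subsection{Regularized matching pursuit}

Fix the current iterate $\alpha$. Let $g=\nabla F(\alpha)$, and let $I=\{i:\alpha^{(i)}\neq0\}$ be the set of active atoms. We consider one \emph{move} for each $i\in I$, and one more, indexed by $0$, for the LMO. Each move has a direction $v_j$, a capacity $c_j$ and a gain $z_j$:
\begin{equation}\label{eq:moves}
\begin{aligned}
v_i&=-\sign(\alpha^{(i)})\,e_i, & c_i&=|\alpha^{(i)}|, & z_i&=\lambda-\langle g,v_i\rangle\quad(i\in I),\\
v_0&\in\argmin_{v\in\{\pm e_1,\dots,\pm e_d\}}\langle g,v\rangle,\quad & c_0&=+\infty,\quad & z_0&=\|g\|_\infty-\lambda .
\end{aligned}
\end{equation}
Algorithm~\ref{alg:rmp} visits each move once and records in $r$ the distance used so far. Ties are broken arbitrarily.

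\begin{algorithm}[h]
\caption{One step of regularized matching pursuit}\label{alg:rmp}
\begin{algorithmic}
\STATE $r\leftarrow0$
\FOR{$j\in I\cup\{0\}$, in order of nonincreasing $z_j$}
\STATE $u_j\leftarrow\min\big(c_j,\ (z_j/L-r)_+\big)$ and $r\leftarrow r+u_j$
\ENDFOR
\RETURN $\alpha+\sum_ju_jv_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:step}
For the $\ell_1$-norm and $H=\lambda\|\cdot\|_1$, Algorithm~\ref{alg:rmp} started at $\alpha=\alpha_k$ returns an exact minimizer in \eqref{eq:step}. It sets some active coordinates to zero, and then either shrinks one more active coordinate, or moves along the LMO atom $v_0$, or does nothing else. In particular, it adds at most one atom.
\end{theorem}

\begin{proof}
We compare
\[
V(\beta)=M_k(\alpha+\beta)-G(\alpha)=\langle g,\beta\rangle+\lambda\big(\|\alpha+\beta\|_1-\|\alpha\|_1\big)+\frac L2\|\beta\|_1^2
\]
with the convex quadratic $Q(w)=\frac L2(\sum_jw_j)^2-\sum_jz_jw_j$ on the box $\{0\leqslant w_j\leqslant c_j\}$.

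Given $\beta\in\R^d$ and $i\in I$, let $w_i=\min(c_i,\langle\beta,v_i\rangle_+)$ be the distance that coordinate $i$ travels towards zero. The remainder $\rho=\beta-\sum_{i\in I}w_iv_i$ is travelled away from zero. Hence, with $w_0=\|\rho\|_1$,
\begin{equation}\label{eq:count}
\|\beta\|_1=w_0+\sum_{i\in I}w_i,\qquad
\|\alpha+\beta\|_1-\|\alpha\|_1=w_0-\sum_{i\in I}w_i .
\end{equation}
Since $\langle g,\rho\rangle\geqslant-\|g\|_\infty w_0$, we get $V(\beta)\geqslant Q(w)$. For the step $\beta_\star=\sum_ju_jv_j$ of the algorithm, the triangle inequality gives \eqref{eq:count} with $u$ in place of $w$ and $\leqslant$ in place of $=$. Thus $V(\beta_\star)\leqslant Q(u)$.

It remains to see that $Q(u)\leqslant Q(w)$. We have $\partial_jQ(u)=Lr-z_j$, where $r$ is the final distance.
\begin{itemize}
\item If $u_j<c_j$, the distance is at least $z_j/L$ just after move $j$, so $\partial_jQ(u)\geqslant0$.
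\item If $u_j>0$, the last move $\ell$ with $u_\ell>0$ ends at $r\leqslant z_\ell/L\leqslant z_j/L$, so $\partial_jQ(u)\leqslant0$.
\end{itemize}
Therefore $Q(w)-Q(u)\geqslant\sum_j\partial_jQ(u)(w_j-u_j)\geqslant0$, and $V(\beta_\star)\leqslant V(\beta)$.

Finally, consider the first move with $u_j<c_j$, which exists since $c_0=+\infty$. Each earlier move cancels an active coordinate. Each later move $\ell$ has $u_\ell=0$, because the distance is already at least $z_j/L\geqslant z_\ell/L$.
\end{proof}

A step costs one call to the LMO, one sort of $|I|+1$ numbers, and $O(|I|)$ further operations. The gains $z_i$ and $(z_0)_+$ are the breakpoints and the lower endpoint of the dual problem of \citet{MTB}, whose cases correspond to the places where the pass can stop. A change of sign needs no separate treatment: it is move $i$ followed by move $0$, with $v_0=v_i$. For $\lambda=0$, move $0$ may be visited first, and we recover the GS step.

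\subsection{Convergence guarantee}

The rates hold for every choice of minimizers in \eqref{eq:step}, and in particular for Algorithm~\ref{alg:rmp}.

\begin{theorem}\label{thm:rates}
Let $F$ satisfy \eqref{eq:regularity} for some norm, and let $H$ be any closed proper convex function. Let $(\alpha_k)$ satisfy \eqref{eq:step} with $G(\alpha_0)<\infty$. Fix a minimizer $\alpha_\star$ of $G$, and let $\mathcal R=\sup\{\|\alpha-\alpha_\star\|:G(\alpha)\leqslant G(\alpha_0)\}$. Then, for all $k\geqslant1$,
\[
G(\alpha_k)-G_\star\leqslant\Big(1-\frac\mu L\Big)\big(G(\alpha_{k-1})-G_\star\big)
\qquad\text{and}\qquad
G(\alpha_k)-G_\star\leqslant\frac{2L\mathcal R^2}{k+1}.
\]
\end{theorem}

\begin{proof}
Let $\delta_k=G(\alpha_k)-G_\star$, $\beta=\alpha_\star-\alpha_k$ and $t\in[0,1]$. By smoothness and \eqref{eq:step}, we have $G(\alpha_{k+1})\leqslant M_k(\alpha_{k+1})\leqslant M_k(\alpha_k+t\beta)$. In the last term, use the convexity of $H$ and the bound $\langle\nabla F(\alpha_k),\beta\rangle\leqslant F(\alpha_\star)-F(\alpha_k)-\frac\mu2\|\beta\|^2$. This gives
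\[
\delta_{k+1}\leqslant(1-t)\,\delta_k+\frac{t(Lt-\mu)}2\|\beta\|^2 .
\]
The choice $t=\mu/L$ is the first claim. It also shows that $\delta_k$ is nonincreasing, so $\|\beta\|\leqslant\mathcal R$. The choice $t=2/(k+2)$ then gives
\[
(k+1)(k+2)\,\delta_{k+1}\leqslant k(k+1)\,\delta_k+2L\mathcal R^2\qquad(k\geqslant0).
\]
Summing yields $k(k+1)\delta_k\leqslant2kL\mathcal R^2$.
\end{proof}

For the $\ell_1$-norm, these are the two guarantees of \citet[Section 3.2]{MTB}, including their generalized version with an arbitrary $H$. Their radius takes a further maximum over $\alpha_\star$, so it is at least $\mathcal R$. The condition $k\geqslant1$, implicit in their statement, is needed: consider $G(\alpha)=\alpha^2/2+2|\alpha|$ and $\alpha_0=1$.

Theorem~\ref{thm:rates} also covers their \emph{ultimate method}. When $P$ has rank $n$, the gauge $\gamma_{\mathcal P}(x)=\min\{\|\alpha\|_1:P\alpha=x\}$ is a norm on $\R^n$. That method is \eqref{eq:step} for this norm and $H=\lambda\gamma_{\mathcal P}$, and the first claim is its linear rate for the penalized objective.

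\section*{Conclusion and future works}

Separating motion towards zero from motion away from zero turns the RMP step into a knapsack problem, which one pass solves. The boosting property can be read from this pass, and both rates are instances of one inequality. For random least squares, the transition phase follows from elementary deterministic bounds and the concentration of a norm. For Gaussian data with $d\gg n$ and $\log d\ll n$, the ratio $\mu_{1,L}/L_1$ exceeds $1/n$ by a logarithmic factor.

The identities \eqref{eq:count} rely on the coordinatewise structure of the $\ell_1$-norm. It would be interesting to know which redundant dictionaries admit a similar decomposition, since this could give a closed form for the ultimate method.

\appendix

\section{Gaussian data: proof for Proposition~\ref{prop:counter}}\label{app:counter}

Let $q=d/n>1$ and $s=\sqrt{\log q}$, and let $Z$ be a standard Gaussian variable. Almost surely, any $n$ columns of $P$ are linearly independent. Then $W=\{v\in\R^n:\|P^\top v\|_\infty\leqslant1\}$ is a bounded polytope, and $\max_{v\in W}\|v\|_2=(n\mu_{1,L})^{-1/2}$ is attained at a vertex. So if $n\mu_{1,L}\leqslant s^2$, some vertex of $W$ has norm at least $1/s$.

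Each vertex solves a system $\langle p_j,v\rangle=\pm1$ for $j\in J$, with $|J|=n$. There are $2^n\binom dn\leqslant(2eq)^n$ such systems. The solution $v$ of a fixed system is independent of the other $d-n$ columns. Given $v$ with $\|v\|_2\geqslant1/s$, these columns satisfy $|\langle p_j,v\rangle|\leqslant1$ independently, each with probability at most $\Prob(|Z|\leqslant s)$. For large $q$, we have $\Prob(|Z|>s)=q^{-1/2+o(1)}\geqslant q^{-2/3}$. A union bound gives
\[
\Prob(n\mu_{1,L}\leqslant\log q)\leqslant(2eq)^n\big(1-q^{-2/3}\big)^{d-n}
\leqslant\exp\Big(n\big[\log(2eq)-(q-1)q^{-2/3}\big]\Big).
\]
This tends to zero as $q\to\infty$, uniformly in $n$. \qed

\section{Comparison with the original random estimates}\label{app:comparison}

We read Proposition 9 of \citet{MTB} with three conventions. First, the entries of $P$ are independent, as their proof assumes. Independence of the rows alone would allow identical columns, and hence $\mu_1=0$. Second, the lower bounds are bounds on square roots, so they are void when the quantity being squared is negative. Third, $K$ refers to the normalized matrix $P/\sigma$. Their $K$ bounds the $\psi_2$-norms of the rows, and hence those of the entries. Our $\mu_{1,L}$ and $\tilde\mu_{1,L}$ agree with theirs when $PP^\top$ is invertible, which is part of their definition of the overparametrized regime. Otherwise ours are zero, so our lower bounds apply to theirs in all cases.

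\smallskip
\noindent\textbf{Smoothness.}
Let $a=2K^2\sqrt{C_1\log(d)/n}$ and $b=C_2K^2/\sqrt n$. Their first item states that, for $\tau\geqslant a$,
\[
1+b-\tau\leqslant\sqrt{L_1}/\sigma\leqslant1+a+\tau,
\]
except with probability $\exp\big(-C'K^{-4}\min\{\log(d)(\tau+b)^2,\ d(\tau-a)^2\}\big)$. This is void for $d=1$. For $d\geqslant2$, take $C_1=16C^2$, $C_2=C$ and $t=\tau\sqrt n/(4CK^2)$. Then $t\geqslant2\sqrt{\log d}$, and both $b$ and the right side of \eqref{eq:L} are at most $\tau/2$. So the display fails with probability at most
\[
2e^{-t^2}\leqslant e^{-t^2/2}=\exp\Big(-\frac{n\tau^2}{32C^2K^4}\Big).
\]
When $\log d\leqslant n$, this implies their bound with $C'=1/(72C^2)$. A restriction $\log d=O(n)$ is necessary for their form of the exponent, because for Gaussian data a single column already has upper tail $e^{-(1+o(1))n\tau^2/2}$ as $\tau\to\infty$. The bound \eqref{eq:L} needs no restriction.

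\smallskip
\noindent\textbf{Strong convexity.}
Their second item is \eqref{eq:mu} with an additional term $CK^2/\sqrt n$ in the upper bound, so it follows.

\smallskip
\noindent\textbf{\L ojasiewicz parameter.}
The lower bound in their third item is that of \eqref{eq:muL}. Their upper bound $\sqrt{n\mu_{1,L}}/\sigma\leqslant1+a+t$ is false by Proposition~\ref{prop:counter}. For $n\geqslant C^2K^4$, \eqref{eq:muL} gives it with $\tilde\mu_{1,L}$ in place of $\mu_{1,L}$. In the same range, Lemma~\ref{lem:det} and \eqref{eq:L} give it for $\mu_{1,L}$ with the right side multiplied by $\sqrt{2\log(2d)}$.

\end{document}
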